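# Exact Probability of Overfitting for Unions of Any Number of Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study two-class predictors that are unions of at most $d$ intervals of one real feature, a set of VC dimension $h=2d$. A labeled sample of $L$ objects is split at random into $l$ training and $k$ test objects. For every labeling and every $d$, the probability of overfitting of pessimistic or optimistic empirical risk minimization is computed exactly in $O(L^8)$ arithmetic operations. With three classes and a bound on the number of label changes, the problem is #P-hard, provided that objects may share a feature value. For a sample of pure noise we give a closed formula. For every two-class sample and every learning algorithm with values in this set, the expected overfitting is at most $\sigma\sqrt h/(1-\sigma/2)$, where $\sigma^2=1/l+1/k$, and its upper tail is sub-Gaussian. For even $L$ and $h\sigma^2\to0$, the worst-case expected overfitting is asymptotic to $\sigma$ times the mean length of a standard Gaussian vector in $\mathbb R^h$.

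*Key words:* statistical learning theory, probability of overfitting, empirical risk minimization, unions of intervals, reflected walk, fermionic formula, #P-hardness.

## 1. INTRODUCTION

The combinatorial theory of overfitting asks for the actual probability that the test error rate of a learned predictor exceeds its training error rate by $\varepsilon$. Vorontsov [1] found this probability for six model sets of predictors defined by their error matrices. He left two problems open: to reach the sets that are used in practice, and to obtain bounds that can be evaluated from the training sample.

Exact results are also known for grids and symmetric model sets [2, 3], and Nedelko [4] studied the largest bias of the empirical risk for histogram classifiers. The closest work known to us is that of Ishkina [5], who gave a polynomial algorithm for threshold classifiers with arbitrary labels. Thresholds have VC dimension one. They cannot show how overfitting changes when a model is enlarged, which is the question that arises in model selection.

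The aim of this paper is an exact theory for a standard set of unbounded VC dimension under arbitrary noise. We take unions of at most $d$ intervals, the benchmark on which Kearns, Mansour, Ng, and Ron compared model selection methods [6]. The set can have exponentially many error vectors, and every object can form a block of its own. The recurrent and blockwise methods of [1] then take exponential time. Tracking the table of the usual dynamic program over all partitions gives only the bound $L^{O(d)}$.

We obtain four results.

1. A *penalty method* gives the exact probability of overfitting of pessimistic and optimistic empirical risk minimization for every two-class sample. It takes $O(L^8)$ operations regardless of $d$ (Section 4).
2. For predictors with a bounded number of label changes, two classes are the limit. With three classes the problem is #P-hard if equal feature values are allowed (Section 5).
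3. For a sample of pure noise, the probability of overfitting has a closed form for every $d$. For $l=k$, so does the null distribution of the two-sample statistic over unions of $d$ intervals. This is an analog of the Gnedenko–Korolyuk formula [7] in arbitrary even VC dimension (Section 6).
4. There is an observable bound with leading term $\sqrt{h(1/l+1/k)}$, whose coefficient 1 cannot be reduced. The limiting worst-case expected overfitting is found for each $d$ (Sections 7 and 8). The order $\sqrt{h/l}$ is classical [8]; the contribution here is the exact constant.

Several of our tools are known in other areas. The deterministic facts of Section 3 belong to the theory of maximum-scoring segments [9], and the reflected walk used there is the carrier of the box–ball system [10]. Lemma 4 is a version of the fermionic formula for that system [10, 11]; the relation of soliton lengths to extremal subsequences is developed in [12, 13]. The quadratic potential of Section 7 is familiar from online learning [14], and the corresponding martingale inequality for one interval appears in [15]. The renewal structure used in Section 8 is due to Neveu and Pitman [16]; see also [17]. We prove the versions that we need.

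## 2. THE PROBABILITY OF OVERFITTING

We use the setting of [1]. The *general sample* $\mathbb X=\{x_1,\dots,x_L\}$ is fixed. Each object $x_i$ has a real feature and a label $y_i\in\{-1,+1\}$. The distinct values of the feature, in increasing order, are called *positions* and are numbered $1,\dots,J$. Several objects may share a position.

For $1\le d\le L$, let $A_d$ be the set of unions of at most $d$ intervals of positions, including the empty union. A predictor $a\in A_d$ answers $+1$ on $a$ and $-1$ elsewhere. Its error indicator is

$$I(a,x_i)=[y_i=+1]-y_i[x_i\in a],\tag{1}$$

where square brackets turn a statement into 1 or 0. Put $h=2d$. For $U\subseteq\mathbb X$, let $n(a,U)=\sum_{x\in U}I(a,x)$ and $\nu(a,U)=n(a,U)/|U|$.

The training sample $X$ is uniformly distributed over the $C_L^l$ subsets of size $l\ge1$. The test sample $\bar X=\mathbb X\setminus X$ has size $k=L-l\ge1$. Write

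$$\delta(a,X)=\nu(a,\bar X)-\nu(a,X),\qquad \Delta(X)=\max_{a\in A_d}\delta(a,X),\qquad \sigma^2=\frac1l+\frac1k .$$

A *learning algorithm* $\mu$ maps $X$ to a predictor $\mu X\in A_d$. Its *overfitting* is $\delta_\mu(X)=\delta(\mu X,X)$. The *probability of overfitting* and the *uniform functional* are

$$Q_\varepsilon=\mathrm P[\delta_\mu(X)\ge\varepsilon],\qquad R_\varepsilon=\mathrm P[\Delta(X)\ge\varepsilon].$$

Clearly, $Q_\varepsilon\le R_\varepsilon$.

An *empirical risk minimization* (ERM) algorithm minimizes $n(a,X)$. It is *pessimistic* if it breaks ties toward the largest $n(a,\bar X)$, and *optimistic* if it breaks them toward the smallest. The value of $Q_\varepsilon$ for any ERM algorithm lies between the values for these two.

## 3. GAINS AND THE REFLECTED WALK

Assign real weights $w_1,\dots,w_J$ to the positions and define

$$F(d)=\max_{a\in A_d}\sum_{j\in a}w_j,\qquad F(0)=0,\qquad g_d=F(d)-F(d-1).$$

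We call $g=(g_1,g_2,\dots)$ the *gain sequence*. Its terms are nonnegative, and their sum is the sum of the positive weights.

**Lemma 1.** *The gains satisfy $g_1\ge g_2\ge\dots$.*

**Proof.** Let $S(j)=w_1+\dots+w_j$. Then $F(d)$ is the maximum of $\sum_i(-1)^iS(t_i)$ over integers $0\le t_1\le\dots\le t_{2d}\le J$. Take maximizers $t$ for $d+1$ and $t'$ for $d-1$. Set $t'_i=0$ for $i\le0$ and $t'_i=J$ for $i>2d-2$. The sequences

$$p_i=\min\{t_{i+2},t'_i\},\qquad q_i=\max\{t_i,t'_{i-2}\},\qquad i=1,\dots,2d,$$

are nondecreasing. Together they contain the entries of the two maximizers, with the same parities of indices. Hence $F(d+1)+F(d-1)\le2F(d)$. ∎

Now charge a penalty $t\ge0$ for each interval. By Lemma 1, the best penalized gain is

$$G(t)=\max_{d\ge0}\bigl(F(d)-td\bigr)=\sum_j(g_j-t)_+ ,$$

and

$$F(d)=\min_{t\ge0}\bigl(G(t)+td\bigr),\quad\text{with the minimum attained at }t=g_d.\tag{2}$$

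For integer weights and an integer $\lambda\ge1$, let $N_\lambda$ be the number of gains that are at least $\lambda$.

The *reflected walk* with penalty $t>0$ starts at $z_0=0$ and moves by the rule

$$u_j=z_{j-1}+w_j,\qquad z_j=\min\{t,\max\{0,u_j\}\}.\tag{3}$$

Let $b_j=1$ if the endpoint of $[0,t]$ visited most recently by $z_0,\dots,z_j$ is $t$, and let $b_j=0$ otherwise. A *passage* is a step with $b_{j-1}=0$ and $b_j=1$.

**Lemma 2.** *We have $G(t)=\sum_j(u_j-t)_+$. If the weights and $t=\lambda$ are integers, then the number of passages is $N_\lambda$.*

**Proof.** Let $U_j$ be the best penalized gain on the first $j$ positions. Let $U'_j$ be the best such gain when a paid, possibly empty, interval is left open at the right end. Then $U_0=0$, $U'_0=-t$, and

$$U_j=\max\{U_{j-1},\,U'_{j-1}+w_j\},\qquad U'_j=\max\{U_{j-1}-t,\,U'_{j-1}+w_j\}.$$

It follows that $z_j=U'_j-U_j+t$ obeys (3) and that $U_j-U_{j-1}=(u_j-t)_+$. This proves the first assertion.

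For the second, let $z_j,u_j,b_j$ refer to the penalty $\lambda$, and take $0<\theta<1$. The walk with penalty $\lambda-\theta$ equals $z_j-\theta b_j$, and its $j$th contribution to $G(\lambda-\theta)$ is

$$(u_j-\lambda)_++\theta\,[b_{j-1}=0][b_j=1].$$

Both facts follow by induction from the three cases $u_j\le0$, $0<u_j<\lambda$, and $u_j\ge\lambda$. It remains to note that $G(\lambda-\theta)=G(\lambda)+\theta N_\lambda$. ∎

## 4. PENALTY METHOD

For a fixed penalty, the reflected walk needs little memory. The difficulty is that the penalty $g_d$ in (2) depends on the partition. The following identity removes this dependence at the price of negative terms.

**Lemma 3.** *Let the weights be integers, let $\Lambda\ge g_d$ be an integer, and put $N_0=\infty$. For any function $\varphi$,*

$$\varphi(F(d))=\sum_{\lambda=0}^{\Lambda}\Bigl([N_{\lambda+1}<d]-[N_\lambda<d]\Bigr)\,\varphi\bigl(G(\lambda)+\lambda d\bigr).$$

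**Proof.** The difference of the indicators equals $[g_d=\lambda]$. Apply (2). ∎

We encode both error counts of a predictor in one integer, its *cost*:

$$c(a,X)=(k+1)\,n(a,X)-n(a,\bar X).$$

Since $0\le n(a,\bar X)\le k$, a pessimistic ERM algorithm minimizes the cost. The cost also determines the deviation: $\delta(a,X)=D(c(a,X))$, where

$$D(c)=\frac{(k+1)e-c}{k}-\frac el,\qquad e=\Bigl\lceil\frac c{k+1}\Bigr\rceil .$$

Put $\omega_i=k+1$ for $x_i\in X$ and $\omega_i=-1$ for $x_i\in\bar X$. Let $w_j$ be the sum of $y_i\omega_i$ over the objects at position $j$, and let $c_0=\sum_i\omega_i[y_i=+1]$. By (1), the least cost is $c_0-F(d)$. For these weights define

$$T_\lambda(N,v)=\#\{X:\ N_\lambda=N,\ c_0-G(\lambda)=v\}\quad(\lambda\ge1),\qquad T_0\equiv0 .$$

**Theorem 1.** *Let $\mu$ be a pessimistic ERM algorithm on $A_d$, and let $\Lambda=\lfloor L^2/d\rfloor$. For every general sample and every $\varepsilon$,*

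$$Q_\varepsilon=\frac1{C_L^l}\sum_{\lambda=0}^{\Lambda}\sum_{N=0}^{d-1}\sum_{v\in\mathbb Z}\Bigl(T_{\lambda+1}(N,v+N)-T_\lambda(N,v)\Bigr)\bigl[D(v-\lambda d)\ge\varepsilon\bigr].\tag{4}$$

*This value, and the entire joint distribution of the training and test errors, can be computed in $O(L^8)$ arithmetic operations on integers of $O(L)$ bits. The same complexity bound holds for an optimistic ERM algorithm.*

**Proof.** We have $\sum_i|\omega_i|\le L^2$, so $dg_d\le F(d)\le L^2$ and $g_d\le\Lambda$. For each partition, apply Lemma 3 with $\varphi(s)=[D(c_0-s)\ge\varepsilon]$. In the positive terms use $G(\lambda)=G(\lambda+1)+N_{\lambda+1}$. Summation over the partitions gives (4). Taking $\varphi(s)=[c_0-s=c]$ instead gives the distribution of the least cost, and hence of the two error counts.

To find $T_\lambda$, scan the objects in order of position and count the partial partitions that lead to each state $(s,u,b,N,v)$. Here $s$ is the number of training objects so far. All five coordinates are initially zero.

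Each object is sent either to $X$ or to $\bar X$. This updates $s$, adds $y_i\omega_i$ to $u$, and adds $\omega_i[y_i=+1]$ to $v$. After the last object of a position, reflect:

- if $u\ge\lambda$, subtract $u-\lambda$ from $v$, add $1-b$ to $N$, and set $(u,b)=(\lambda,1)$;
- if $u\le0$, set $(u,b)=(0,0)$.

The coordinate $N$ never decreases, so states with $N\ge d$ may be discarded. By Lemma 2, the final counts with $s=l$, summed over $u$ and $b$, are the required values $T_\lambda(N,v)$.

Since $|u|$ and $|v|$ are $O(L^2)$, there are $O(L^5d)$ states. There are $L$ steps, two transitions from each state, and $O(L^2/d)$ penalties. The total is $O(L^8)$, and no count exceeds $2^L$.

For the optimistic algorithm, use the cost $(k+1)n(a,X)+n(a,\bar X)$. Thus $\omega_i=+1$ on $\bar X$, and the error counts are the quotient and the remainder of the cost on division by $k+1$. ∎

**Remark 1.** Nothing is assumed about the labels, and no union bound is taken. Formula (4) therefore accounts in full for the splitting and similarity effects described in [1].

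**Remark 2.** The method also covers structural risk minimization with a nondecreasing convex penalty. Suppose that $d$ is the smallest minimizer of $\min_{a\in A_d}n(a,X)+p_1+\dots+p_d$, where $0\le p_1\le p_2\le\dots$. Let $g'$ be the gain sequence when the weight of a position is the sum of its training labels. By Lemma 1, a given $d\ge1$ is selected exactly when $g'_d>p_d$ and $g'_{d+1}\le p_{d+1}$; for $d=0$ only the second condition remains. Each condition is checked by one more passage counter, so the computation stays polynomial.

## 5. TWO CLASSES AND THREE CLASSES

To compare different numbers of classes, let $B_d$ consist of all assignments of classes to positions with at most $2d$ changes between adjacent positions. For any number of classes, ERM on $B_d$ is solved by dynamic programming in polynomial time.

**Theorem 2.** *Consider the problem of computing $Q_\varepsilon$ for ERM on $B_d$, given a general sample, $d$, $l$, and a rational $\varepsilon\in(0,1)$. Objects may share positions.*

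(i) *For two classes and a pessimistic or optimistic algorithm, the problem is solvable in polynomial time.*

(ii) *For three classes, it is #P-hard under polynomial-time Turing reductions, for every rule of breaking ties.*

**Proof.** (i) The set $B_d$ consists of the members of $A_d$ and their complements. Its least cost is the smaller of the least costs over $A_d$ for the labels $y_i$ and for the labels $-y_i$. Apply Lemma 3 to each of these two quantities. For each pair of penalties, run the two recursions of Theorem 1 together.

(ii) Counting the independent sets of a graph is #P-hard [18]. Take a graph with vertices $1,\dots,m$, where $m\ge3$, and at least one edge. We construct a sample whose best predictors correspond to the edges, and then use polynomial interpolation, as in [19].

*Items.* Put $s_u=u+2mu^2$ and $M=20m^3$. For $u\ne v$, the sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$. Introduce an item of size $M+s_u$ for each vertex $u$, and an item of size $5M-s_u-s_v$ for each edge $uv$. Set $2d=7M$.

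Since $0<s_u\le3m^3$, a set of items of total size $7M$ must consist of one edge and two vertices. These vertices must be the endpoints of that edge. Conversely, every such triple has total size $7M$.

*The base sample.* Call the classes 0, 1, and 2. Represent an item of size $c$ by a *segment* of $c-1$ consecutive positions, whose *main classes* alternate between 1 and 2. Each position holds three objects of class 0 and five of its main class. At the two ends of the segment, it holds six of its main class instead of five.

Let $Z$ be the total number of objects of classes 1 and 2. Between the segments and at both ends of the line, place *walls*. A wall is one position with $mZ$ objects of class 0.

The *profit* of a predictor is $Z$ minus its number of errors on the base sample. It is negative if some wall is misclassified. Otherwise, consider a maximal stretch of positions with nonzero answers. Suppose that $p$ of them receive their main class, that $e\le2$ of these $p$ are ends of the segment, and that $f$ receive the other nonzero class.

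The stretch contributes $2p+e-3f$ to the profit. It uses two changes at its boundaries and at least $p-f-1$ inside. Its profit minus twice its number of changes is therefore at most $e-2-f\le0$. Equality holds exactly when the stretch is a whole segment labeled by its main classes. In that case the number of changes is the size of the item.

Thus the largest profit in $B_d$ is $4d$. It is attained by exactly one predictor $a_{uv}$ for each edge $uv$, which uses the segments of $u$, $v$, and $uv$. Every other predictor has profit at most $4d-1$.

*The general sample.* Fix $3\le k\le m$ and an integer $T\ge k+3$. Repeat each object of the base sample $T$ times. At the first position of each vertex segment, add one *marker* of class 0. Put $l=L-k$.

Each $a_{uv}$ errs on the markers of $u$ and $v$ and on no other marker, so it makes $T(Z-4d)+2$ errors in total. Every other predictor makes at least $T(Z-4d)+T-k$ errors on the training sample, which is more. Hence ERM chooses one of the $a_{uv}$ with the largest number of test errors.

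Take $\varepsilon=2/k-T(Z-4d)/l$. Since $l\ge TmZ$, we have $0<\varepsilon<1$. The event $\delta_\mu(X)\ge\varepsilon$ occurs exactly when some $a_{uv}$ makes at least two test errors.

*Interpolation.* Form one block from the $T$ copies of each base object, and one block from each marker. The event depends only on the numbers $k_\beta$ of test objects in the blocks $\beta$, in a way that does not involve $T$. As in the blockwise formula of [1],

$$C_L^l\,Q_\varepsilon=\sum_{\sum k_\beta=k}\ \prod_\beta C_{|\beta|}^{k_\beta}\ [\text{some }a_{uv}\text{ makes at least two test errors}].$$

The right-hand side is a polynomial in $T$ of degree at most $k$. Its values at $T=k+3,\dots,2k+3$ determine its value at $T=0$, which is the number of $k$-element vertex sets containing an edge. All samples used have size polynomial in $m$. We thus obtain the number of independent sets of each size $k\ge3$, and the smaller ones are counted directly. ∎

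## 6. A SAMPLE OF PURE NOISE

We return to two classes. When the weights are $\pm1$, the distribution of the entire gain sequence can be written down.

Let $g$ be a nonincreasing sequence of nonnegative integers with finite sum, and let $N_\lambda=\#\{j:g_j\ge\lambda\}$. Given $r\ge0$, put

$$m_\lambda=N_\lambda-N_{\lambda+1},\qquad r_\lambda=r-\sum_{i=1}^{\lambda}(2N_i-1).$$

**Lemma 4.** *The number of words $w\in\{-1,+1\}^r$ with gain sequence $g$ is*

$$W_r(g)=\prod_{\lambda=1}^{g_1}C_{r_\lambda+m_\lambda}^{m_\lambda}\tag{5}$$

*if $r_{g_1}\ge0$, and $W_r(g)=0$ otherwise.*

**Proof.** Only the word consisting of minuses has $g=0$. Otherwise, $N=N_1$ is the number of runs of pluses, because this is the least $d$ for which $F(d)$ counts all the pluses. Such a word is uniquely written as

$$w=(-)^{c_0}(+)^{c_1+1}(-)^{c_2+1}\cdots(+)^{c_{2N-1}+1}(-)^{c_{2N}},\qquad c_i\ge0 .$$

Shorten it to

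$$w'=(-)^{c_0}(+)^{c_1}(-)^{c_2}\cdots(+)^{c_{2N-1}}(-)^{c_{2N}},$$

which has length $r_1$.

In either word, the best penalized gain is the maximum over disjoint strings of consecutive displayed factors, each string beginning and ending with a plus factor. Indeed, completing a partly covered plus factor, uncovering a partly covered minus factor, and trimming minuses from the ends of an interval neither reduce the gain nor add intervals.

The sum over each such string is larger by one in $w$ than in $w'$. Hence $G_w(t+1)=G_{w'}(t)$ for $t\ge0$, and the gains of $w'$ are $g'_j=(g_j-1)_+$.

Conversely, take a word $w'$ of length $r_1$ with gains $g'$. Each way of writing it in the displayed form yields a different word $w$ with $N$ positive gains, and these gains are $g$. To write $w'$ in this form, we place $2N$ cuts in its $r_1+1$ gaps, including the two ends. A gap must receive an odd number of cuts exactly when it is one of the $2N_2$ boundaries of the runs of pluses of $w'$. The other $m_1$ pairs of cuts are placed freely, in $C_{r_1+m_1}^{m_1}$ ways.

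Thus $W_r(g)=C_{r_1+m_1}^{m_1}W_{r_1}(g')$ if $r_1\ge0$, and $W_r(g)=0$ otherwise. Induction on $g_1$ completes the proof. ∎

The *paired sample* has $J=L/2$ positions, each holding one object of each class. Every predictor makes exactly $L/2$ errors on it, so the whole set $A_d$ lies in one layer.

**Theorem 3.** (i) *For the paired sample and any ERM algorithm on $A_d$,*

$$Q_\varepsilon=R_\varepsilon=\frac1{C_L^l}\sum_{r}C_J^r\,C_{J-r}^{(l-r)/2}\sum_gW_r(g)\Bigl[\sum_{j>d}g_j\le\frac r2-\frac{\varepsilon}{\sigma^2}\Bigr],$$

*where $0\le r\le\min\{l,k\}$ and $r\equiv l\pmod 2$.*

(ii) *If all feature values are distinct, all labels are $-1$, and $l=k$, then*

$$R_\varepsilon=\frac1{C_{2l}^l}\sum_{g:\ \sum_jg_j=l}W_{2l}(g)\,[g_1+\dots+g_d\ge\varepsilon l].$$

**Proof.** (i) Let $w_j\in\{-1,0,1\}$ be the sum of the training labels at position $j$, and let $S=\sum_jw_j$. By (1),

$$n(a,X)=\frac{l+S}2-\sum_{j\in a}w_j,\qquad n(a,\bar X)=\frac L2-n(a,X).$$

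Hence every ERM algorithm maximizes the deviation, and

$$\delta_\mu(X)=\Delta(X)=\sigma^2\Bigl(F(d)-\frac S2\Bigr)=\sigma^2\Bigl(\frac r2-\sum_{j>d}g_j\Bigr),\tag{6}$$

where $r$ is the number of nonzero weights. Deleting the zero weights does not change the gains. Each resulting word of length $r$ arises from $C_J^rC_{J-r}^{(l-r)/2}$ partitions: choose the split pairs, and then the pairs that lie entirely in $X$. Apply Lemma 4.

(ii) Give weight $+1$ to test objects and $-1$ to training objects. Then $\Delta(X)=F(d)/l$, and the partitions correspond to the words with exactly $l$ pluses. Apply Lemma 4 again. ∎

**Example 1.** For the paired sample with $l=k=3$ and $d=1$, twelve partitions have $r=1$ and overfitting $1/3$. Of the eight with $r=3$, one has $g=(1,1)$ and overfitting $1/3$. The other seven have overfitting 1. Thus $Q_\varepsilon=7/20$ for $1/3<\varepsilon\le1$.

**Remark 3.** Part (ii) is the null distribution of the largest difference between two empirical measures over unions of $d$ intervals. It applies to two independent samples of size $l$ from any common continuous distribution.

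## 7. A BOUND FOR ALL GENERAL SAMPLES

Formula (4) uses the hidden labels. We now give a bound that depends only on $l$, $k$, and $d$. Put

$$\bar\sigma=\frac{\sigma}{1-\sigma/2}=\frac1{\sqrt{lk/L}-1/2}.$$

We need a standard concentration inequality; compare [20].

**Lemma 5.** *If $f(X)$ changes by at most $\sigma^2$ when a training object and a test object are exchanged, then $\mathrm P[f-\mathrm Ef\ge t]\le\exp(-2t^2/\bar\sigma^2)$ for $t\ge0$.*

**Proof.** By symmetry, assume $l\le k$. Draw the training objects one at a time. Two choices of the $i$th object can be coupled by transposing them. The resulting samples differ by one exchange with probability $k/(L-i)$ and otherwise coincide. Hence the $i$th increment of the Doob martingale has conditional range at most $\sigma^2k/(L-i)$. The squared ranges sum to at most

$$\sigma^4k^2\Bigl(1+\frac1k\Bigr)\sum_{j=k}^{L-1}\frac1{j(j+1)}=\sigma^2\Bigl(1+\frac1k\Bigr)\le\sigma^2(1+\sigma)\le\bar\sigma^2 .$$

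The Azuma–Hoeffding inequality gives the assertion. ∎

**Theorem 4.** *For every two-class general sample and every learning algorithm with values in $A_d$,*

$$\mathrm E\,\delta_\mu\le\mathrm E\,\Delta\le\bar\sigma\sqrt h,\qquad Q_\varepsilon\le R_\varepsilon\le\exp\Bigl(-2\bigl(\varepsilon/\bar\sigma-\sqrt h\,\bigr)_+^2\Bigr).\tag{7}$$

**Proof.** We first pass to independent weights. For $U\subseteq\mathbb X$, put $\zeta_i(U)=-1/l$ if $x_i\in U$, and $\zeta_i(U)=1/k$ otherwise. Then $\Delta(X)=\Psi(\zeta(X))$, where the function

$$\Psi(\zeta)=\max_{a\in A_d}\sum_i\zeta_iI(a,x_i)$$

is convex and positively homogeneous.

Order the objects uniformly at random. Let $X$ be the first $l$ objects and $Y$ the first $K$, where $K$ is an independent binomial variable with parameters $L$ and $l/L$. The variables $\zeta_i(Y)$ are independent, with mean zero and variance $\sigma^2/L$. Moreover,

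$$\rho=\mathrm E(K-l)_+=\mathrm E(l-K)_+\le\tfrac12\sqrt{\operatorname{Var}K}=\frac1{2\sigma}.$$

Given $X$, a training object is missing from $Y$ with probability $\rho/l$, and a test object belongs to $Y$ with probability $\rho/k$. Therefore $\mathrm E(\zeta(Y)\mid X)=(1-\sigma^2\rho)\,\zeta(X)$. Jensen's inequality and (1) yield

$$(1-\sigma/2)\,\mathrm E\Delta\le\mathrm E\Psi(\zeta(Y))=\mathrm EF(d),\tag{8}$$

where $w_j$ is now the sum of $-y_i\zeta_i(Y)$ over position $j$. These weights are independent and centered, with total variance $\sigma^2$.

Every step of the reflected walk (3) satisfies $2t(u_j-t)_++z_j^2\le u_j^2$. Summing over $j$ and using Lemma 2 and $z_0=0$, we get

$$2t\,G(t)\le\sum_j\bigl(u_j^2-z_{j-1}^2\bigr)=\sum_j\bigl(w_j^2+2z_{j-1}w_j\bigr).$$

The right-hand side has mean $\sigma^2$. By (2), $\mathrm EF(d)\le\sigma^2/(2t)+td$, which equals $\sigma\sqrt h$ at $t=\sigma/\sqrt h$. Together with (8), this proves the bound on the mean. Lemma 5, applied to $\Delta$, gives the bound on the tail. ∎

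**Corollary 1.** *Let $X$ consist of $l$ independent observations from any distribution on $\mathbb R\times\{-1,+1\}$, and let $0<\eta<1$. With probability at least $1-\eta$, every union $a$ of at most $d$ intervals has error probability at most*

$$\nu(a,X)+\frac{\sqrt h+\sqrt{\tfrac12\ln(1/\eta)}}{\sqrt l-1/2}.$$

**Proof.** Add $k$ independent test observations and apply (7) conditionally on the pooled sample, with $\varepsilon_k=\bar\sigma\bigl(\sqrt h+\sqrt{\tfrac12\ln(1/\eta)}\bigr)$. If some $a$ violates the stated inequality, then by the law of large numbers $\delta(a,X)\ge\varepsilon_k$ for all large $k$, almost surely. Fatou's lemma completes the proof. ∎

## 8. THE WORST GENERAL SAMPLE

We show that ERM on the paired sample asymptotically attains the worst case. Define the piecewise linear function

$$\psi(\tau)=\frac12\min_{\lambda=0,1,2,\dots}\Bigl(\lambda\tau+\frac1{\lambda+1}\Bigr),\qquad\tau>0 .$$

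Its vertices are the points $\bigl(\frac1{\lambda(\lambda+1)},\frac1{\lambda+1}\bigr)$, $\lambda\ge1$. It equals $1/2$ for $\tau\ge1/2$, and $\psi(\tau)\sim\sqrt\tau$ as $\tau\to0$.

**Theorem 5.** *For the paired sample and any ERM algorithm on $A_d$, we have $\delta_\mu/\psi(h\sigma^2)\to1$ in probability as $d\to\infty$ and $\min\{l,k\}\to\infty$.*

**Proof.** We use the notation of (6). The number $r$ has mean $lk/(L-1)$ and changes by at most 2 under an exchange. Lemma 5, applied to $\pm\sigma^2r/2$, shows that $\sigma^2r\to1$ in probability. Given $r$, the nonzero weights are independent fair signs. In particular, $\sigma^2S=O_{\mathrm P}(\sigma)$.

For an integer $\lambda\ge1$, put $f(z)=z(z+1)/(2\lambda+2)$. Each step of (3) with $t=\lambda$ and $w_j=\pm1$ satisfies

$$(u_j-\lambda)_++f(z_j)-f(z_{j-1})=\frac{1+(2z_{j-1}+1)w_j}{2\lambda+2}.$$

This includes the steps at $z_{j-1}=0$ and $z_{j-1}=\lambda$. The terms containing $w_j$ are martingale differences bounded by 1, and $0\le f\le\lambda/2$ on $[0,\lambda]$.

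Put $\tau=h\sigma^2$ and $H(t)=\sigma^2(G(t)+td)$. Summing over the $r$ steps, we obtain, for any deterministic choice of $\lambda$,

$$H(\lambda)=\frac{\lambda\tau}2\Bigl(1+O\Bigl(\frac1h\Bigr)\Bigr)+\frac{1+o_{\mathrm P}(1)}{2(\lambda+1)}+O_{\mathrm P}(\sigma).\tag{9}$$

This also holds for $\lambda=0$, because $G(0)=(r+S)/2$. By (2) and (6), $\delta_\mu=\min_\lambda H(\lambda)+O_{\mathrm P}(\sigma)$. Note that $\sigma=o(\psi(\tau))$.

Passing to a subsequence, assume that $\tau$ has a limit in $[0,\infty]$. If the limit is positive, then $H(0)\to1/2$ and $H(\lambda)\ge\lambda\tau/2$, so only boundedly many $\lambda$ matter. The assertion follows from (9).

If the limit is zero, consider the convex functions $s\mapsto H(s/\sqrt\tau)/\sqrt\tau$. Since $H$ is linear between consecutive integers, (9) shows that they converge in probability to $(s+1/s)/2$ at each $s>0$. Pointwise convergence in probability of convex functions on an open interval is uniform on compact subsets [21]. The limit has its unique minimum 1 at $s=1$, so by convexity the minima converge to 1. ∎

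Let

$$\kappa_h=\sqrt2\,\frac{\Gamma((h+1)/2)}{\Gamma(h/2)}.$$

This is the mean length of a standard Gaussian vector in $\mathbb R^h$, and $\kappa_h\sim\sqrt h$ as $h\to\infty$.

**Theorem 6.** *Let $L$ be even and $h\sigma^2\to0$, where $d$ may be fixed or may grow. Then*

$$\max_{\mathbb X,\ \mu}\ \mathrm E\,\delta_\mu=(1+o(1))\,\kappa_h\,\sigma ,$$

*where the maximum is over all two-class general samples of size $L$ and all learning algorithms with values in $A_d$. Every ERM algorithm on the paired sample attains this asymptotic value.*

**Proof.** It suffices to consider subsequences on which either $d\to\infty$ or $d$ is constant. For the paired sample, (6) gives $\mathrm E\delta_\mu=\sigma^2\,\mathrm EF(d)$, and $F(d)\ge0$.

If $d\to\infty$, the upper bound is Theorem 4. By Theorem 5, $\sigma F(d)/\sqrt h\to1$ in probability for the paired sample. Fatou's lemma gives the lower bound.

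Now fix $d$. For a standard Brownian motion $\mathcal B$, put

$$V_d=\max_{0\le t_1\le\dots\le t_{2d}\le1}\ \sum_{i=1}^{2d}(-1)^i\mathcal B(t_i).$$

This functional of the path is $2d$-Lipschitz in the uniform norm.

For the upper bound we may separate equal feature values, since this can only increase $\Delta$. After division by $\sigma$, the weights in (8) are independent and centered, have variance $1/L$, and are bounded by $\sigma\to0$. The invariance principle for triangular arrays shows that $F(d)/\sigma$ converges in distribution to $V_d$, for every sequence of labelings. Doob's inequality bounds the second moments, so the means converge as well. Thus $\limsup\mathrm E\Delta/\sigma\le\mathrm EV_d$.

For $r$ fair signs, the same argument shows that $F(d)/\sqrt r$ converges to $V_d$ in distribution, together with its mean. Since $\sigma^2r\to1$ in probability, Fatou's lemma gives $\liminf\mathrm E\delta_\mu/\sigma\ge\mathrm EV_d$ for the paired sample.

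It remains to compute $\mathrm EV_d$, which we do with fair signs. By Lemma 2, $g_j\ge\lambda$ exactly when the reflected walk crosses $[0,\lambda]$ at least $2j-1$ times in $r$ steps. The crossing times are independent and, by symmetry, identically distributed.

During an upward crossing, $z+1/2$ has the law of the absolute value of a simple random walk started at $1/2$. Hence a crossing time divided by $\lambda^2$ converges to the exit time of $\mathcal B$ from $[-1,1]$. Let $\Theta_j$ be the sum of $2j-1$ independent copies of this exit time. Then

$$\mathrm E\,e^{-u^2\Theta_j/2}=(\cosh u)^{1-2j}.$$

Taking $\lambda=\lceil s\sqrt r\,\rceil$ shows that $g_j/\sqrt r$ converges in distribution to $\Theta_j^{-1/2}$. The means converge because $0\le g_j\le F(1)$. Finally,

$$\mathrm E\,\Theta_j^{-1/2}=\sqrt{\frac2\pi}\int_0^\infty\frac{du}{(\cosh u)^{2j-1}}=\frac{\Gamma(j-1/2)}{\sqrt2\,\Gamma(j)}=\kappa_{2j}-\kappa_{2j-2},$$

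with $\kappa_0=0$. Summing over $j\le d$ gives $\mathrm EV_d=\kappa_h$. ∎

**Remark 4.** Theorem 6 shows that the coefficient 1 of $\sqrt h$ in (7) cannot be replaced by a smaller absolute constant. The coefficient 2 in the exponent cannot be increased either. Indeed, by (6), $\delta_\mu/\sigma\ge-\sigma S/2$ on the paired sample, and the right-hand side is asymptotically normal with mean zero and variance $1/4$.

## CONCLUSIONS

For unions of intervals, both problems left open in [1] have answers. The probability of overfitting of pessimistic and optimistic ERM is computable exactly in polynomial time, for every labeling and every number of intervals. There is also an observable bound whose constants cannot be improved. Both results, and the closed formulas for pure noise, rest on the monotonicity of the gains. The hardness theorem shows that an efficient training procedure alone does not lead to such a theory.

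Three limitations remain. The results concern one feature. The bound $O(L^8)$ is too high for large samples, and we have not tried to optimize it. The observable bound is sharp for the worst sample but does not benefit from splitting, whereas formula (4) captures splitting but uses the hidden labels. An observable bound that follows (4) on every sample has not been obtained here.
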